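\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ot}{\otimes}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{The statistical complexity of unitary quantum circuits is linear in depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Rademacher complexity of a class of quantum circuits controls how well the
class generalizes from data. Bu, Koh, Li, Luo and Zhang bounded it using a measure
of magic, the $(p,q)$ group norm. For $m$ samples and $l$ layers on $n$ qubits with
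average $(1,q)$ norm at most $\nu$, their bound has order
$\nu^l4^{nl/q}\sqrt{n/m}$. We show that for unitary layers it can be replaced by
$[1+l(\nu-1)]\sqrt{n/m}$, for every $q\ge1$ and with no restriction on the number of
gates in a layer. The new bound is optimal up to a universal constant for
$1\le\nu\le2$, up to exponentially large depth. For $1<p\le2$ we also obtain a bound
linear in $l$, which for $\nu\ge2$ determines the worst-case complexity up to a factor
$O(n^{2/p-1})$. Unitarity cannot be dropped: one non-unitary unital layer can
restore the growth $\nu^l$.
\end{abstract}

\maketitle

\section{Introduction}

A learning model with very many parameters can still generalize if its weights are
small. For classical neural networks this is expressed by bounds on the Rademacher
complexity in terms of norms of the weight matrices \cite{NTS,GRS}. Such bounds
typically contain the product of the norms of the layers, so they grow exponentially
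with the depth once these norms exceed one.

Bu, Koh, Li, Luo and Zhang \cite{Bu} developed a theory of this kind for quantum
circuits. The weight matrix of a layer is its matrix in the Pauli basis, and they
showed that the $(p,q)$ group norm of this matrix measures magic. Their bound also
multiplies the norms of the layers. For $p<2$ every non-Clifford unitary has norm
larger than one, so the bound grows exponentially for any fixed positive amount of
magic per layer. Unless $(p,q)=(1,\infty)$, it contains a second factor that is
exponential in the product of depth and width.

Later work has treated the effect of added resource channels and of noise
\cite{Bu2,Bu3}. The recent PAC-Bayesian bounds of Ref.~\cite{PAC} involve products of
layer norms as well as the sparsities of the layers. Other bounds count parameters:
$T$ trainable local gates give a generalization error $O(\sqrt{T\log T/m})$
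\cite{Caro}, and Ref.~\cite{Ohno} counts Pauli rotations. Parameter counting does not
help under a group norm constraint, since a single layer of norm at most $2$ can have
$4^n-1$ free parameters. Finally, with no constraint at all the complexity is
$O(\sqrt{2^n/m})$ \cite{CHY}. To our knowledge, no bound polynomial in both depth and
width was known for unitary circuits whose layers have bounded group norm.

In this paper we prove such a bound, with the optimal dependence on depth. The
starting point is an identity that reconstructs a unitary from its Pauli matrix and
any rough guess of it. This lets us sparsify the unitaries themselves rather than the
propagated observable, and the sampling errors of different layers then add instead
of being amplified. The main work is to show that few guesses are needed.

Several tools come from elsewhere. The sampling is Maurey's empirical method
\cite{Pisier}, and the way in which we distribute samples along a product follows
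randomized Hamiltonian simulation \cite{Campbell,WBC}. To count the guesses we use the
polynomial inverse theorem for stabilizer states \cite{ABD,BDH,MT}, which rests on
Ref.~\cite{GGMT}, and a matrix moment inequality of Bandeira, Boedihardjo and van
Handel \cite{BBvH}.

\section{Main results}

We use the model of Ref.~\cite{Bu}. The points of a sample
$S=(\vec x_1,\ldots,\vec x_m)$ are encoded as pure $n$-qubit states
$\psi_1,\ldots,\psi_m$, and a Hermitian observable $H$ is fixed. A channel $\Phi$ gives
the function $f_\Phi(\vec x_i)=\Tr[\Phi(\proj{\psi_i})H]$. The Rademacher complexity of
the functions given by a set $\mathcal C$ of circuits is
\begin{equation}
R_S(\mathcal F\circ\mathcal C)=\frac1m\,\E_{\vec\epsilon}\,
\sup_{\Phi\in\mathcal C}\Big|\sum_{i=1}^m\epsilon_if_\Phi(\vec x_i)\Big|,
\end{equation}
where the $\epsilon_i$ are independent uniform signs.

Let $\tr$ be the normalized trace, and let $P_x$, $x\in\{0,1,2,3\}^n$, be the Pauli
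operators. Write $H=\sum_z\alpha_zP_z$. The \emph{representation matrix} of an
$n$-qubit channel and its \emph{$(p,q)$ group norm} are
\begin{equation}
M^\Phi_{zx}=\tr[P_z\Phi(P_x)],\qquad
\norm{M}_{p,q}=\Big(4^{-n}\sum_z\norm{M_z}_p^q\Big)^{1/q},
\end{equation}
where $M_z$ is row $z$, and $q=\infty$ means the maximum over rows. We write $p^*$
for the conjugate exponent of $p$ and $\norm{\cdot}$ for the operator norm. The
constants $c,c',c_0,c_1$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, are
positive and universal.

For $\nu\ge1$, let $\mathcal U^{l,n}_{\nu_{p,q}\le\nu}$ be the set of circuits
$U_l\cdots U_1$ whose layers are arbitrary $n$-qubit unitaries with
\begin{equation}
\nu_{p,q}:=\frac1l\sum_{j=1}^l\norm{M^{U_j}}_{p,q}\le\nu .
\end{equation}
We take $1\le p\le2$ and $1\le q\le\infty$ throughout. For $p\ge2$ all unitaries have
norm at most one, so the constraint is empty there.

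Theorem 3 of Ref.~\cite{Bu}, which also allows non-unitary layers, gives
\begin{equation}\label{eq:old}
R_S(\mathcal F\circ\mathcal U^{l,n}_{\nu_{p,q}\le\nu})\le
\nu^l\,4^{nl\max\{1/p^*,1/q\}}\sqrt{\frac{\min\{p^*,8n\}}{m}}\;K_p(S,H).
\end{equation}
Here $K_p(S,H)=\norm{\vec\alpha}_p\max_i\norm{(\langle\psi_i,P_x\psi_i\rangle)_x}_{p^*}$,
so that $K_1(S,H)=\norm{\vec\alpha}_1$.\footnote{The input vector consists of the Pauli
expectation values, without a factor $2^{-n}$. This is the normalization used in the
proofs of Ref.~\cite{Bu}.}

\subsection{Rademacher complexity of depth-$l$ unitary circuits}

\begin{thm}\label{thm:one}
For every $1\le q\le\infty$, every observable $H$ and every sample $S$,
\begin{equation}
R_S(\mathcal F\circ\mathcal U^{l,n}_{\nu_{1,q}\le\nu})
\le c\,[1+l(\nu-1)]\sqrt{\frac nm}\,\norm{\vec\alpha}_1 .
\end{equation}
More generally, suppose that the unitary layers are followed by a trainable
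$n$-qubit channel $\Phi$, subject only to $\norm{M^\Phi}_{1,\infty}\le\mu$ with $\mu\ge1$.
Then the same bound holds with $\mu+l(\nu-1)$ in the brackets.
\end{thm}

Since $1+l(\nu-1)\le\nu^l$, this is never worse than Eq.~\eqref{eq:old} by more than a
constant factor. The quantity $l(\nu-1)$ bounds the total magic
$\sum_j(\norm{M^{U_j}}_{1,q}-1)$, to which Clifford layers contribute nothing. The
theorem is already an improvement for $l=1$, where it removes the factor $4^{n/q}$
from Theorem 1 of Ref.~\cite{Bu} for unitary channels.

\begin{thm}\label{thm:two}
For every $1\le p\le2$ and $1\le q\le\infty$, every observable $H$ and every sample $S$,
\begin{equation}
R_S(\mathcal F\circ\mathcal U^{l,n}_{\nu_{p,q}\le\nu})
\le c\,l\nu\,\frac{2^{n/p^*}\,n^{2/p-1}}{\sqrt m}\,\norm{H}.
\end{equation}
\end{thm}

Here the exponential factor in the width occurs once, rather than once per layer. For
comparison with Eq.~\eqref{eq:old}, note that
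$\norm H\le2^{n/p^*}\norm{\vec\alpha}_p\le2^{n/p^*}K_p(S,H)$. Both theorems are proved
in Appendix~\ref{app:deep}, using the results on single unitaries in
Appendix~\ref{app:single}.

\subsection{Lower bounds on the Rademacher complexity}

\begin{thm}\label{thm:lower}
Let $n\ge2$ and let $H\ne I$ be a Pauli operator. For every $m$ there is a sample $S$
of $m$ product stabilizer states with
\begin{equation}
R_S(\mathcal F\circ\mathcal U^{l,n}_{\nu_{p,q}\le\nu})\ge c'\min\{1,\sqrt{D/m}\},
\end{equation}
for either of the following values of $D$.

(1) $D=n(1+l\ln\nu)^2$, provided that $l\ln\nu\le2^{n/8}$. This holds even if every
layer is required to satisfy $\norm{M^{U_j}}_{1,\infty}\le\nu$.

(2) $D=\min\{2^n,\ l^2(\nu-1)^24^{n/p^*}\}$.
\end{thm}

For a Pauli observable one always has $R_S\le\min\{1,\sqrt{2^n/m}\}$; see
Lemma~\ref{lem:rad}. Together with the three theorems, this gives the following.

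\begin{cor}
Let $n\ge2$ and let $H\neq I$ be a Pauli operator.

(1) If $1\le\nu\le2$ and $l(\nu-1)\le2^{n/8}$, then
\begin{equation}
\sup_{|S|=m}R_S(\mathcal F\circ\mathcal U^{l,n}_{\nu_{1,q}\le\nu})
=\Theta\Big(\min\Big\{1,\ [1+l(\nu-1)]\sqrt{n/m}\Big\}\Big).
\end{equation}

(2) If $\nu\ge2$, then $\sup_{|S|=m}R_S(\mathcal F\circ\mathcal U^{l,n}_{\nu_{p,q}\le\nu})$
equals $\min\{1,\,2^{n/2}/\sqrt m,\,l\nu2^{n/p^*}/\sqrt m\}$ up to a factor
$O(n^{2/p-1})$, and up to a factor $O(\sqrt n)$ when $p=1$.
\end{cor}

The next result shows that Theorem~\ref{thm:one} cannot extend to unital layers.

\begin{thm}\label{thm:unital}
Let $\nu=2^{a/2}$ for an integer $a\ge1$, let $n\ge al$, and let $H=X^{\ot n}$. There is
a set $\mathcal C$ of depth-$l$ circuits on $n$ qubits with the following properties.
The first layer is unital, the other layers are fixed unitaries, and every layer has
$(1,\infty)$ norm at most $\nu$. For every $m$, some sample of size $m$ satisfies
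\begin{equation}
R_S(\mathcal F\circ\mathcal C)\ge\tfrac14\min\{1,\ \nu^l/\sqrt{2m}\}.
\end{equation}
\end{thm}

Thus a trainable non-unitary channel has an additive cost at the end of a unitary
circuit, but can have a multiplicative cost at its beginning.
Theorems~\ref{thm:lower} and \ref{thm:unital} are proved in Appendix~\ref{app:lower}.

\begin{remark}
Rademacher complexity is unchanged by taking convex hulls. Hence
Theorems~\ref{thm:one} and \ref{thm:two} remain true if Pauli noise, or any mixture of
Clifford unitaries, acts between the layers. Ancillas can be included in $\psi_i$, and
discarding qubits amounts to a choice of $H$. The theorems also apply to the modified
measure $\hat\nu_{p,q}$ of Ref.~\cite{Bu}, which omits the identity row from the average
and is at least $\nu_{p,q}$ for unitary layers and $p\le2$.
\end{remark}

\begin{remark}
A Pauli rotation $e^{i\theta P}$ has $(1,\infty)$ norm at most $1+2|\theta|$. Consider all
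circuits made of Clifford gates and Pauli rotations with $\sum_j|\theta_j|\le\lambda$.
By Theorem~\ref{thm:one} their complexity is
$O((1+\lambda)\sqrt{n/m}\,\norm{\vec\alpha}_1)$, whatever the number of gates.
\end{remark}

\section{Conclusion}

We have shown that the magic of the layers of a unitary circuit enters its
Rademacher complexity through a sum, and that a product is unavoidable for general
channels. For the $(1,q)$ norms with $\nu\le2$, this determines the joint dependence on
magic, depth, width and sample size up to a constant, until the depth is exponential
in $n$.

Some questions remain open. For large $\nu$ the upper and lower bounds differ by a
factor of up to $\sqrt n$ when $p=1$, and $n^{2/p-1}$ when $p>1$. The constant in
Theorem~\ref{thm:one} depends on the exponent in the stabilizer inverse theorem, and
we have not computed it. Theorem~\ref{thm:two} does not use that result, and it would
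be useful to have an equally elementary proof of Theorem~\ref{thm:one}.

\appendix

\section{Single unitary channels}\label{app:single}

For a matrix $A$, let $|A|_p$ be the $\ell_p$ norm of its Pauli coefficients
$\tr(P_xA)$. Then $\norm A\le|A|_1$ and $|AA'|_1\le|A|_1|A'|_1$. On $n$ qubits the
Hilbert--Schmidt norm is $\norm A_\HS=2^{n/2}|A|_2$.

\subsection{Group norm of the representation matrix of a unitary}

We have $U^\dagger P_zU=\sum_xM^U_{zx}P_x$. The rows of $M^U$ have unit $\ell_2$ norm, so
$\norm{M^U}_{p,q}\ge1$ for $p\le2$. The group norm is nondecreasing in $q$ and
nonincreasing in $p$. It is unchanged when $U$ is multiplied by a phase or, on either
side, by a Clifford unitary. The $(1,\infty)$ norm is the maximal absolute row sum and is
therefore submultiplicative.

\begin{lem}\label{lem:rows}
Every unitary satisfies $\norm{M^U}_{1,\infty}\le\norm{M^U}_{1,1}^2$.
\end{lem}
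\begin{proof}
Put $a(P)=|U^\dagger PU|_1$. Since $P_z=P_y(P_yP_z)$, we have
$a(P_z)\le a(P_y)a(P_yP_z)$, and so $\sqrt{a(P_z)}\le\frac12[a(P_y)+a(P_yP_z)]$. Average
over $y$.
\end{proof}

For a unitary $A$ let $\mathcal D(A)=\{\pm P_zAP_x\}_{z,x}$. This is a symmetric set of at
most $2\cdot16^n$ unitaries.

\begin{lem}\label{lem:recon}
For unitaries $U$ and $A$,
\begin{equation}\label{eq:recon}
\tr(U^\dagger A)\,U=4^{-n}\sum_{z,x}M^U_{zx}\,P_zAP_x .
\end{equation}
In particular, if $\norm{M^U}_{1,1}\le B$ and $\tr(U^\dagger A)\ge\frac12$, then
$U\in2B\conv\mathcal D(A)$.
\end{lem}
\begin{proof}
The Pauli twirl gives $4^{-n}\sum_zP_zAU^\dagger P_z=\tr(U^\dagger A)I$. Multiply by $U$
on the right and expand $U^\dagger P_zU$.
\end{proof}

The Choi vector of a matrix $A$ is $\chi_A=2^{-n/2}\sum_bA\ket b\ot\ket b$. It satisfies
$\langle\chi_A,\chi_{A'}\rangle=\tr(A^\dagger A')$ and
$\langle\chi_U,(P_z\ot P_x^T)\chi_U\rangle=M^U_{zx}$. Since $P_x^T=\pm P_x$, we get
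\begin{equation}\label{eq:choi}
\rho_U:=\proj{\chi_U}=4^{-n}\sum_{z,x}M^U_{zx}\,P_z\ot P_x^T,
\qquad|\rho_U|_1=\norm{M^U}_{1,1}.
\end{equation}

We use two known facts about stabilizer states.
\begin{enumerate}
\item[(S1)] There is a universal $a\ge1$ such that, for $0<\gamma\le1$, every $N$-qubit
unit vector with $2^{-N}\sum_x\langle\psi,P_x\psi\rangle^4\ge\gamma$ has
$|\langle\phi,\psi\rangle|^2\ge(\gamma/2)^a$ for some stabilizer state $\phi$. See
Theorem 1.3 of Ref.~\cite{ABD}, and also Refs.~\cite{BDH,MT}. The quantity in the
hypothesis is the eighth power of the Gowers-3 norm of $\psi$.
\item[(S2)] A bipartite pure stabilizer state can be turned into a product of EPR pairs
and states $\ket0$ by a Clifford unitary on each side \cite{Fattal}.
\end{enumerate}
A polynomial relation between the Clifford fidelity of $U$ and the stabilizer fidelity
of $\chi_U$ is due to Ref.~\cite{Hinsche}. We include the short argument that we need.

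\begin{lem}\label{lem:cliff}
There is $c_0\ge1$ such that every unitary with $\norm{M^U}_{1,1}\le B$ satisfies
$|\tr(C^\dagger U)|\ge(2B)^{-c_0}$ for some Clifford unitary $C$.
\end{lem}
\begin{proof}
H\"older's inequality gives
$1=4^{-n}\sum|M^U_{zx}|^2\le B^{2/3}(4^{-n}\sum|M^U_{zx}|^4)^{1/3}$. So (S1) applies to
$\chi_U$ with $\gamma=B^{-2}$. It gives a stabilizer state $\chi_A$ with
$F:=|\tr(A^\dagger U)|^2\ge(2B)^{-2a}$. By (S2), up to a phase,
\[
A=2^{r/2}\,C_1\big(\proj0^{\ot r}\ot I\big)C_2
\]
for some $r$ and Clifford unitaries $C_1,C_2$. Hence $\sqrt F\le\tr|A|=2^{-r/2}$. As
$\proj0=(I+Z)/2$, the matrix $2^{-r/2}A$ is an average of Clifford unitaries. One of
them satisfies $|\tr(C^\dagger U)|\ge2^{-r/2}\sqrt F\ge F$. Take $c_0=2a$.
\end{proof}

\subsection{Covering the unitaries of bounded group norm}

Let $\rho$ be an $N$-qubit state with $|\rho|_1\le B$. Write
\[
\rho=B\sum_x\pi_xQ_x,\qquad Q_x=\pm P_x,\qquad
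0\le\pi_x\le\frac{2^{-N}}B,\qquad\sum_x\pi_x\le1 .
\]
Given $k\ge1$, let $\xi_x$ be independent Poisson variables with means $k\pi_x$, and put
\begin{equation}\label{eq:T}
T=\frac Bk\sum_x\xi_xQ_x,\qquad\Delta=T-\rho .
\end{equation}
Controlling $\norm\Delta$ by the matrix Bernstein inequality would require $k$ of order
$NB^2$. We show that low moments of $\Delta$ are already small when $k$ has order $B^2$,
and that low moments suffice.

Theorem 2.7 and Lemma 2.5 of Ref.~\cite{BBvH} give the following. Let $G=\sum_xg_xA_x$,
with Hermitian $A_x$ and independent standard Gaussians $g_x$. Put
$\sigma^2=\norm{\sum_xA_x^2}$ and $v^2=\sup_{\norm W_\HS\le1}\sum_x|\Tr A_xW|^2$. Then for
every integer $J\ge1$,
\begin{equation}\label{eq:bbvh}
(\E\tr G^{2J})^{1/2J}\le2\sigma+2J^{3/4}\sqrt{v\sigma}.
\end{equation}
We pass from Poisson to Gaussian coefficients by cumulants, in the spirit of
Ref.~\cite{BvH}.

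\begin{lem}\label{lem:moments}
For integers $1\le j\le J$,
\begin{equation}\label{eq:mom}
\norm{\E\Delta^{2j}}^{1/2j}\le\frac B{\sqrt k}\Big(2+2J^{3/4}B^{-1/4}+2Jk^{-1/6}\Big).
\end{equation}
\end{lem}
\begin{proof}
Let $G=\sum_xg_x\sqrt{\pi_x}\,Q_x$. Here $\sigma\le1$. Also
$v^2\le2^N\max_x\pi_x\le1/B$, because $\sum_x|\Tr Q_xW|^2=2^N\norm W_\HS^2$. By
Eq.~\eqref{eq:bbvh},
\[
(\E\tr|G|^h)^{1/h}\le g:=2+2J^{3/4}B^{-1/4}\qquad(1\le h\le2J).
\]
The variable $\xi_x-k\pi_x$ has mean zero, and all its higher cumulants equal $k\pi_x$.
The moment--cumulant formula therefore gives
\[
(k/B)^{2j}\,\E\Delta^{2j}=\sum_{\Pi}\ \sum_{(x_b)_{b\in\Pi}}
\Big(\prod_{b\in\Pi}k\pi_{x_b}\Big)\,Q_{x_{b(1)}}\cdots Q_{x_{b(2j)}} .
\]
Here $\Pi$ runs over the partitions of $\{1,\ldots,2j\}$ without singletons, $b(i)$ is the
block containing $i$, and the labels $x_b$ range freely.

Fix the blocks of size at least three and their labels, and suppose that they occupy
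$s$ positions. By Wick's formula, the sum over pairings of the other positions and over
the labels of the pairs is $\E[Y_1\cdots Y_{2j}]$. In this product $Y_i$ is the fixed
signed Pauli operator at an occupied position, and $Y_i=\sqrt k\,G$ elsewhere.

Pauli operators commute or anticommute, and paired ones cancel. Hence this expectation
is a scalar multiple of a single unitary $W$, the product of the $s$ fixed operators.
Its operator norm thus equals $|\E\tr(W^\dagger Y_1\cdots Y_{2j})|$. By the
noncommutative H\"older inequality for $\E\tr$, this is at most $(g\sqrt k)^{2j-s}$.

A given set of $s$ positions has at most $(2J)^s$ partitions. Those that occur have at
most $s/3$ blocks, so the sum of the weights over their labels is at most $k^{s/3}$.
Consequently
\[
(k/B)^{2j}\norm{\E\Delta^{2j}}\le\sum_s\binom{2j}s(2Jk^{1/3})^s(g\sqrt k)^{2j-s}
=(g\sqrt k+2Jk^{1/3})^{2j}.\qedhere
\]
\end{proof}

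\begin{lem}\label{lem:cover}
Fix $B\ge1$ and an $N$-qubit unit vector $\phi$. There is a set $\mathcal Z$ of
$e^{O(NB^2)}$ unit vectors with the following property. If $\rho=\proj\psi$ is a pure state
with $|\rho|_1\le B$ and $|\langle\psi,\phi\rangle|\ge(2B)^{-c_0}$, then
$|\langle\psi,\zeta\rangle|\ge0.9$ for some $\zeta\in\mathcal Z$.
\end{lem}
\begin{proof}
Let $\eta=1/20$, and let $J$ be the least odd integer with $2^{J-1}\ge(2B)^{c_0+1}$. Then
$3\le J=O(\ln 2B)$. Take $k=c_1B^2$. For $c_1\ge1$ the expression in parentheses in
Eq.~\eqref{eq:mom} is bounded by a universal constant. We can thus choose $c_1$ so that
the right side of Eq.~\eqref{eq:mom} is at most $\eta/4$.

Let $\mathcal Z$ consist of the normalizations of all nonzero vectors $T^jQ\phi$, where
$1\le j\le J$, $Q$ is a signed Pauli operator, and $T$ is $B/k$ times a sum of at most
$2k$ signed Pauli operators. Then $|\mathcal Z|\le J(2\cdot4^N+1)^{2k+1}=e^{O(NB^2)}$.

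\emph{Choice of $T$.} Given $\psi$, draw $T$ as in Eq.~\eqref{eq:T}. For a unit vector $u$
define $w(u)\ge0$ by
\[
w(u)^2=\sum_{j=1}^J\eta^{-2j}\norm{\Delta^ju}^2 .
\]
For fixed $u$, Lemma~\ref{lem:moments} gives $\E w(u)^2\le\sum_{j\ge1}16^{-j}=1/15$. By
Markov's inequality, the three conditions
\[
w(\psi)\le1,\qquad\sum_x\pi_xw(Q_x\phi)^2\le1,\qquad\sum_x\xi_x\le2k
\]
fail with total probability at most $\frac2{15}+\frac12<1$. Fix an outcome satisfying
all three. By Cauchy--Schwarz, $\sum_x\pi_xw(Q_x\phi)\le1$.

\emph{Choice of $Q$.} We have $\langle\psi,T\psi\rangle\ge1-\eta>\frac12$. Since $J-1$ is
even, Jensen's inequality gives $\langle\psi,T^{J-1}\psi\rangle>2^{1-J}$. Moreover,
$B\sum_x\pi_xQ_x\phi=\rho\phi=\langle\psi,\phi\rangle\psi$. Hence
\[
\sum_x\pi_x|\langle\psi,T^{J-1}Q_x\phi\rangle|>B^{-1}(2B)^{-c_0}2^{1-J}\ge4^{1-J}.
\]
So for some $u=Q_x\phi$, the numbers $a_i=\langle\psi,T^iu\rangle$ satisfy
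$4^{J-1}|a_{J-1}|>w(u)$.

\emph{Choice of the power.} Let $s\in\{0,\ldots,J-1\}$ maximize $4^s|a_s|$. Then
$a_s\ne0$, $w(u)\le4^s|a_s|$, and $|a_i|\le4^{s-i}|a_s|$ for $i<s$. From
$T=\Delta+\proj\psi$ we obtain by induction
\[
T^{s+1}u=\Delta^{s+1}u+\sum_{i=0}^sa_i\,\Delta^{s-i}\psi .
\]
It follows that
\[
\norm{T^{s+1}u-a_s\psi}\le\eta^{s+1}w(u)+\sum_{i<s}|a_i|\eta^{s-i}
\le|a_s|\Big(\eta+\sum_{h\ge1}(4\eta)^h\Big)=0.3\,|a_s| .
\]
The normalization of $T^{s+1}u$ therefore belongs to $\mathcal Z$ and has overlap at least
$\sqrt{1-0.09}>0.9$ with $\psi$.
\end{proof}

Let $\mathcal G(B)$ be the set of $n$-qubit unitaries $V$ with $\norm{M^V}_{1,1}\le B$ and
$|\tr V|\ge(2B)^{-c_0}$. It is invariant under phases and Clifford conjugation.

\begin{cor}\label{cor:net}
There is a set $\mathcal N(B)$ of $e^{O(nB^2)}$ unitaries such that every
$V\in\mathcal G(B)$ has $|\tr(V^\dagger A)|\ge\frac12$ for some $A\in\mathcal N(B)$.
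\end{cor}
\begin{proof}
By Eq.~\eqref{eq:choi}, Lemma~\ref{lem:cover} applies with $N=2n$, $\phi=\chi_I$ and
$\psi=\chi_V$. For each $\zeta\in\mathcal Z$ select one $A\in\mathcal G(B)$ with
$|\langle\chi_A,\zeta\rangle|\ge0.9$, if there is one. Two unit vectors that have overlap
at least $0.9$ with $\zeta$ have mutual overlap at least $\cos(2\arccos0.9)=0.62$.
\end{proof}

\section{Deep unitary circuits}\label{app:deep}

Since the group norm is nondecreasing in $q$, it suffices to prove
Theorems~\ref{thm:one} and \ref{thm:two} for $q=1$. For $\mathcal A\subset\mathbb R^m$ write
$R(\mathcal A)=m^{-1}\E\sup_{a\in\mathcal A}|\langle\vec\epsilon,a\rangle|$. We use two
standard estimates.

\begin{lem}\label{lem:rad}
(1) Let $\mathcal V\subset\mathbb R^m$ be finite. Suppose that every $a\in\mathcal A$ is the
mean of a random vector $\tilde a\in\mathcal V$ with $\E\tilde a_i^2\le s^2$ for all $i$. Then
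$R(\mathcal A)\le s\sqrt{2\ln(2|\mathcal V|)/m}$.

(2) For unit vectors $\Psi_i$, the set of vectors $(\langle\Psi_i,\Gamma\Psi_i\rangle)_i$,
with $\Gamma$ Hermitian and $\norm\Gamma_\HS\le s$, has $R\le s/\sqrt m$.
\end{lem}
\begin{proof}
(1) For fixed signs,
$|\langle\vec\epsilon,a\rangle|\le(\E\norm{\tilde a}_2)
\max_{0\ne v\in\mathcal V}|\langle\vec\epsilon,v\rangle|/\norm v_2$. The first factor is at
most $s\sqrt m$. The maximum has expectation at most $\sqrt{2\ln(2|\mathcal V|)}$ by
Massart's lemma \cite{SB}.

(2) Use Cauchy--Schwarz and $\E\norm{\sum_i\epsilon_i\proj{\Psi_i}}_\HS^2=m$.
\end{proof}

\subsection{Circuits with bounded $(1,q)$ norm}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We prove the general statement; the first is the case $\mu=1$ with $\Phi$ the identity.
Normalize $\norm{\vec\alpha}_1=1$, and put $\Lambda=1+l(\nu-1)$ and $L=\lceil11\Lambda\rceil$.
Fix a circuit in the class.

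\emph{Step 1: merging layers.} Let $\delta_j=\norm{M^{U_j}}_{1,1}-1\ge0$ and
$s_j=\delta_1+\cdots+\delta_j$, so that $s_0=0$ and $s_l\le\Lambda-1$. Mark layer $j$ if
$\lfloor s_j\rfloor>\lfloor s_{j-1}\rfloor$. At most $\Lambda-1$ layers are marked. The
others form at most $\Lambda$ maximal runs, and $\sum\delta_j<1$ within each run. By
Lemma~\ref{lem:rows}, the product over a run has $(1,\infty)$ norm at most
$\prod(1+\delta_j)^2\le e^2<8$.

Treat each run and each marked layer as a block. This writes the circuit as
$U'_{l'}\cdots U'_1$ with $\|M^{U'_j}\|_{1,1}\le B_j$, where the $B_j$ are positive
integers and
\[
\sum_jB_j\le8\Lambda+3(\Lambda-1)\le L .
\]

\emph{Step 2: removing the Clifford parts.} By Lemma~\ref{lem:cliff}, each $U'_j$ is a
Clifford unitary times an element of $\mathcal G(B_j)$. Moving the Clifford factors to the
left conjugates the other factors, so
\[
U_l\cdots U_1=CV,\qquad V=V_{l'}\cdots V_1,\qquad V_j\in\mathcal G(B_j),
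\]
with $C$ Clifford. The outputs of the circuit are $f_i=\langle V\psi_i,H'V\psi_i\rangle$,
where $H'=C^\dagger\Phi^\dagger(H)C$ satisfies $\norm{H'}\le1$ and $|H'|_1\le\mu$.

\emph{Step 3: sampling.} Choose $A_j\in\mathcal N(B_j)$ by Corollary~\ref{cor:net}, and
adjust the phase of $V_j$ so that $\tr(V_j^\dagger A_j)\ge\frac12$. By
Lemma~\ref{lem:recon}, $V_j$ is the mean of a random element of $2B_j\mathcal D(A_j)$. Let
$\tilde V_j$ be the average of $r_j=4B_jL$ independent copies of this element. Since
$V_j$ and all elements of $\mathcal D(A_j)$ are unitary,
\[
\E\tilde V_j=V_j,\qquad
\E\tilde V_j^\dagger\tilde V_j=\Big(1-\frac1{r_j}+\frac{4B_j^2}{r_j}\Big)I
\le\Big(1+\frac{B_j}L\Big)I .
\]
Take the $\tilde V_j$ independent and let $\tilde V=\tilde V_{l'}\cdots\tilde V_1$. Then
$\E\tilde V=V$ and $\E\tilde V^\dagger\tilde V\le eI$.

Similarly, $H'$ is the mean of $\mu$ times a random signed Pauli operator. The average
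$\tilde H$ of $\lceil\mu^2\rceil$ independent copies has $\E\tilde H=H'$ and
$\E\tilde H^2\le2I$. Let $\tilde V'$ be a copy of $\tilde V$, with $\tilde V,\tilde V',\tilde H$
independent, and put
\[
\tilde f_i=\mathrm{Re}\,\langle\tilde V'\psi_i,\tilde H\tilde V\psi_i\rangle .
\]
Then $\E\tilde f_i=f_i$ and
$\E\tilde f_i^2\le\E\|\tilde V'\psi_i\|^2\;\E\|\tilde H\tilde V\psi_i\|^2\le2e^2$.

\emph{Step 4: counting.} As the circuit ranges over the whole class, the vector
$\tilde f$ is determined by the following data:
\begin{itemize}
\item the sequence $(B_j)$, with at most $2^L$ choices;
\item the unitaries $A_j$, with $e^{O(n\sum_jB_j^2)}\le e^{O(nL^2)}$ choices;
\item at most $2\sum_jr_j\le8L^2$ sampled elements, with at most $2\cdot16^n$ choices each;
\item $\lceil\mu^2\rceil$ signed Pauli operators.
\end{itemize}
So $\tilde f$ lies in a set of size $e^{O(n(L+\mu)^2)}$ that does not depend on the
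circuit. Lemma~\ref{lem:rad}(1) gives $R_S=O((L+\mu)\sqrt{n/m})$, and
$L+\mu=O(\mu+l(\nu-1))$.
\end{proof}

\subsection{Circuits with bounded $(p,q)$ norm}

For $p>1$ we sample only the large entries of the representation matrix. The truncated
layers are no longer unitary, so we pass to a dilation in which their product stays
bounded.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Normalize $\norm H=1$. Put
\[
t=2^{n/2}/n,\qquad\gamma=t^{2/p^*},\qquad L=\lceil3\gamma l\nu\rceil .
\]
We have $t\ge0.9$, hence $\gamma\ge0.9$, and $n\gamma=2^{n/p^*}n^{2/p-1}$. It suffices to
prove $R_S=O(nL/\sqrt m)$. Lemma~\ref{lem:rad}(2) always gives
$R_S\le2^{n/2}/\sqrt m=nt/\sqrt m$, so we may assume that $L\le t/400$.

\emph{Step 1: truncation.} Split a row $v$ with $a=\norm v_p$ as $v'+v''$, where $v'$
keeps the entries of modulus greater than $\theta=at^{-2/p}$. Then
\[
\norm{v'}_1\le a^p\theta^{1-p}=a\gamma,\qquad
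\norm{v''}_2\le(a^p\theta^{2-p})^{1/2}=a\gamma/t .
\]
Let $B_j=\lceil\gamma\norm{M^{U_j}}_{p,1}\rceil$, so that $\sum_jB_j\le\gamma l\nu+l\le L$. For
$U=U_j$ and $B=B_j$ we obtain real matrices with
\begin{equation}\label{eq:split}
M^U=M'+M'',\qquad\norm{M'}_{1,1}\le B,\qquad\norm{M''}_{2,1}\le B/t,\qquad
\norm{M''}_{2,\infty}\le1 .
\end{equation}

\emph{Step 2: a net.} Fix an integer $1\le B\le L$, and let $U$ be any unitary satisfying
Eq.~\eqref{eq:split}. Split $\rho_U=\rho'+\rho''$ accordingly in Eq.~\eqref{eq:choi}. Then
$|\rho'|_1\le B$ and
\[
\norm{\rho''}\le\norm{\rho''}_\HS=\norm{M''}_{2,2}\le\sqrt{B/t}\le1/20 .
\]
The matrix Hoeffding inequality \cite{Tropp} states that an average of $k$ independent
centered Hermitian $d\times d$ matrices of norm at most $b$ has norm at least $s$ with
probability at most $2d\,e^{-ks^2/8b^2}$. Apply it with $d=4^n$, $b=2B$ and $s=1/20$. For
a suitable $k=O(nB^2)$, it shows that $\rho'$ is within $1/20$ of a matrix $T$ equal to
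$B/k$ times a sum of $k$ signed Pauli operators.

If two unitaries $U,A$ give the same $T$, then
$\sqrt{1-|\tr(U^\dagger A)|^2}=\norm{\rho_U-\rho_A}\le1/5$. Select one unitary for each $T$
that occurs. This gives a set $\mathcal N'(B)$ of size $e^{O(n^2B^2)}$ such that every such
$U$ has $|\tr(U^\dagger A)|\ge\frac12$ for some $A\in\mathcal N'(B)$.

Choose $A_j\in\mathcal N'(B_j)$ for $U_j$, and adjust the phase of $U_j$ so that
$\tr(U_j^\dagger A_j)\ge\frac12$. Inserting Eq.~\eqref{eq:split} into Eq.~\eqref{eq:recon}
gives
\[
U_j=W_j+E_j,\qquad W_j\in2B_j\conv\mathcal D(A_j),\qquad
\norm{E_j}_\HS\le2\cdot2^{n/2}B_j/t=2nB_j .
\]
The last bound is the triangle inequality over the row index $z$.

\emph{Step 3: dilation.} Let $r_j=10B_jL$ and $\vartheta_j=\pi/(2r_j)$. For an $n$-qubit
matrix $W$ define the $(n+1)$-qubit matrices
\[
F_j(W)=\cos\vartheta_j\,I+i\sin\vartheta_j\begin{pmatrix}0&W^\dagger\\W&0\end{pmatrix},
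\qquad\mathcal E_j(W)=-i(X\ot I)\,F_j(W)^{r_j}.
\]
If $W$ is unitary, the block matrix squares to $I$, and
$\mathcal E_j(W)=W\oplus W^\dagger$. If $\norm W\le2B_j$, then
$\norm{F_j(W)}^2\le1+\pi^2B_j^2/r_j^2$. Note that
\begin{equation}\label{eq:prod}
\prod_j(1+\pi^2B_j^2/r_j^2)^{r_j}\le\exp\Big(\frac{\pi^2}{10L}\sum_jB_j\Big)\le e .
\end{equation}
Put $\mathbf U=\mathcal E_l(U_l)\cdots\mathcal E_1(U_1)$ and
$\mathbf W=\mathcal E_l(W_l)\cdots\mathcal E_1(W_1)$. Then $\norm{\mathbf W}\le\sqrt e$.
Replacing one factor $F_j$ at a time and using Eq.~\eqref{eq:prod}, we get
\[
\norm{\mathbf U-\mathbf W}_\HS\le\sqrt e\sum_jr_j\vartheta_j\sqrt2\,\norm{E_j}_\HS\le8nL .
\]
With $\Psi_i=\ket0\ot\psi_i$ and $\mathbf H=I\ot H$, the outputs of the circuit are
\[
f_i=\langle\mathbf U\Psi_i,\mathbf H\mathbf U\Psi_i\rangle
=\langle\mathbf W\Psi_i,\mathbf H\mathbf W\Psi_i\rangle+\langle\Psi_i,\Gamma\Psi_i\rangle,
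\qquad\norm\Gamma_\HS\le8(1+\sqrt e)nL .
\]
By Lemma~\ref{lem:rad}(2), the second term contributes $O(nL/\sqrt m)$ to $R_S$.

\emph{Step 4: sampling.} In each factor $F_j(W_j)$ of $\mathbf W$, replace $W_j$ by an
independent random element of $2B_j\mathcal D(A_j)$ with mean $W_j$. Since $F_j$ is affine
over the reals, the resulting matrix $\tilde{\mathbf W}$ has mean $\mathbf W$. By
Eq.~\eqref{eq:prod}, its norm is at most $\sqrt e$. With an independent copy
$\tilde{\mathbf W}'$, the numbers
$\mathrm{Re}\langle\tilde{\mathbf W}'\Psi_i,\mathbf H\tilde{\mathbf W}\Psi_i\rangle$ are bounded
by $e$ in modulus and have the first term of $f_i$ as their mean.

These numbers are determined by $(B_j)$, $(A_j)$ and at most $20L^2$ sampled elements.
This leaves at most $2^Le^{O(n^2L^2)}(2\cdot16^n)^{20L^2}=e^{O(n^2L^2)}$ possibilities. By
Lemma~\ref{lem:rad}(1), the first term also contributes $O(nL/\sqrt m)$.
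\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{lem}\label{lem:repeat}
Let $K\ge1$ be an integer. Suppose that for each $k\le K$ a class has $R_S\ge\frac12$ on
some sample of size $k$. Then for each $m$ it has $R_S\ge\frac14\min\{1,\sqrt{K/m}\}$ on some
sample of size $m$, formed from the points of these samples.
\end{lem}
\begin{proof}
Only $m>K$ needs proof. Repeat each point of the sample of size $K$ exactly
$r=\lfloor m/K\rfloor\ge m/(2K)$ times, and fill the remaining places with any of its
points. By Jensen's inequality, omitting the remaining places does not increase $mR_S$.
The sum of the $r$ signs attached to one point is a uniform sign times an independent
magnitude, whose mean is at least $\sqrt{r/2}$ by Khintchine's inequality. Applying
Jensen's inequality to the magnitudes gives $mR_S\ge\sqrt{r/2}\,K/2\ge\sqrt{mK}/4$.
\end{proof}

\subsection{Unitary circuits}

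\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After absorbing a Clifford unitary into the last layer, we may take $H=X\ot I$, with $X$
on the first qubit. Let $e_1,\ldots,e_{n-1}$ be the standard basis of $\mathbb F_2^{n-1}$. On
the states $\ket+\ket{e_i}$, products of controlled-$Z$ gates realize every pattern of
outputs $\pm1$. These circuits are Clifford, so Lemma~\ref{lem:repeat} proves the claim
whenever $D=O(n)$.

(1) Put $\lambda=l\ln\nu\le2^{n/8}$. By the previous paragraph we may assume that
$\lambda\ge2$ and that $n$ exceeds a large constant. Let $t=2/\lambda\le1$ and
$k\le n\lambda^2/16$. Draw $b_1,\ldots,b_k\in\mathbb F_2^{n-1}$ independently and uniformly,
and use the states $\ket0\ket{b_i}$. We interpolate the signs by a Riesz product:
\[
\Pi(y)=\prod_{i=1}^k\big(1+t\epsilon_i(-1)^{b_i\cdot y}\big)\ge0,\qquad
h(b)=t^{-1}\,\E_y\big[\Pi(y)(-1)^{b\cdot y}\big],
\]
where $y$ is uniform in $\mathbb F_2^{n-1}$. The diagonal operator $\hat h=\sum_bh(b)\proj b$
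has $|\hat h|_1=t^{-1}\E_y\Pi(y)$.

Averaging over the $b_i$ and $\epsilon_i$ gives $\E\Pi(y)=1$ and
$\E\Pi(y)\Pi(y')=(1+t^2\delta_{yy'})^k$. Since $t^2k\le n/4$, the variable $\E_y\Pi(y)$ has
mean one and variance at most $\beta:=2^{1-n}e^{n/4}$. By Chebyshev's inequality,
$|\hat h|_1\le2/t=\lambda$ with probability at least $1-\beta$.

Let $\Pi_i$ be the product with the $i$th factor omitted. Then
\[
h(b_i)-\epsilon_i=\epsilon_i\big(\E_y\Pi_i(y)-1\big)
+t^{-1}\E_y\big[\Pi_i(y)(-1)^{b_i\cdot y}\big].
\]
The first term has second moment at most $\beta$. Since $b_i$ is independent of $\Pi_i$,
Parseval's identity bounds the second moment of the second term by $\beta/t^2$. Hence
$\E|h(b_i)-\epsilon_i|\le2\sqrt\beta/t=\lambda\sqrt\beta$.

When $|\hat h|_1\le\lambda$, take all layers equal to $U=\exp(-iY\ot\hat h/2l)$. The power
series gives $|U|_1\le e^{\lambda/2l}=\sqrt\nu$, so $\norm{M^U}_{1,\infty}\le|U|_1^2\le\nu$. The
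output of $U^l$ on $\ket0\ket b$ is $\sin h(b)$. Averaged over the sample, the complexity
is therefore at least
\[
\frac1k\sum_i\E[\epsilon_i\sin h(b_i)]-\beta\ge\sin1-\lambda\sqrt\beta-\beta .
\]
This exceeds $\frac12$ for large $n$, because $\lambda^2\beta\le2^{1-3n/4}e^{n/4}\to0$. Fix a
sample attaining the average, and apply Lemma~\ref{lem:repeat} with
$K=\lfloor n\lambda^2/16\rfloor$.

(2) We may assume $D\ge8$. Let $K=\lfloor D/8\rfloor$, and take $k\le K$ distinct states
$\ket+\ket{b_i}$. Any pattern of outputs $\pm1$ is realized by the diagonal unitary $U$ that
changes the sign of $\ket1\ket{b_i}$ when $\epsilon_i=-1$.

For a Pauli operator $P$ we have $U^\dagger PU=(UPUP)P=(I+E)P$, where $E$ is diagonal and
has at most $2K$ nonzero entries, all equal to $-2$. A diagonal matrix has at most $2^n$
nonzero Pauli coefficients, so
\[
|E|_p\le2^{n(1/p-1/2)}|E|_2\le\sqrt{8K}\,2^{-n/p^*}\le l(\nu-1).
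\]
Thus $\norm{M^U}_{p,q}\le1+l(\nu-1)$. The circuit made of $U$ and $l-1$ identity layers
belongs to the class, and Lemma~\ref{lem:repeat} applies.
\end{proof}

\subsection{Circuits with one unital layer}

\begin{proof}[Proof of Theorem~\ref{thm:unital}]
Let each of the layers $2,\ldots,l$ apply the gate $\mathrm{diag}(1,e^{i\pi/4})$ to $a$ qubits,
using disjoint sets of qubits in different layers. Each such layer has $(1,\infty)$ norm
$2^{a/2}=\nu$. Let $V$ be their product and put $H'=V^\dagger HV$. Then $H'$ is traceless,
$H'^2=I$, and its nonzero Pauli coefficients have modulus $\nu^{1-l}$.

Put $K=\nu^{2l}/2=2^{al-1}\le2^{n-1}$. For $k\le K$ distinct strings $b_i\in\mathbb F_2^{n-1}$
and signs $\epsilon_i$, define
\[
W=Z\ot\sum_{i=1}^k\epsilon_i\proj{b_i},\qquad
\Phi_1(\rho)=2^{-n}\big(\Tr[\rho]\,I+\Tr[W\rho]\,H'\big).
\]
This is a channel: it performs the measurement $\{(I\pm W)/2\}$ and prepares the state
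$2^{-n}(I\pm H')$. It is unital because $\Tr W=0$.

The identity row of $M^{\Phi_1}$ has $\ell_1$ norm one. Any other row $z$ has $\ell_1$ norm
$|\tr(P_zH')|\,|W|_1$. This is at most $\nu$, since $W$ is diagonal and so
$|W|_1\le2^{n/2}|W|_2=\sqrt{2k}\le\nu^l$.

Let $\mathcal C$ consist of all circuits with such a first layer. The output on
$\ket0\ket{b_i}$ is $\epsilon_i$, so every sign pattern is realized. Lemma~\ref{lem:repeat}
gives the stated bound.
\end{proof}

\end{document}
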